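# A SHORT PROOF OF THE OPTIMAL RATE OF CONVERGENCE FOR NONPARAMETRIC STATISTICAL INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a regression function $f$ of $d$ variables lie in an ellipsoid of smoothness $p>0$ with respect to a uniformly bounded orthonormal basis, and let $T$ be a known diagonal operator of order $q\le p$. Koo (1993) proved that $n^{-(p-q)/(2p+d)}$ is the optimal rate of convergence for estimating $T(f)$. He assumed that the Kullback–Leibler information is at most quadratic in the mean, that the conditional variance is bounded, and that the $L_2$ norm of the design is equivalent to the norm in which the basis is orthonormal. We give a short proof under the same conditions. The lower bound comes from guessing one coefficient at a time among many equally spaced values. The upper bound comes from the leave-one-out identity for ridge regression. Apart from Pinsker's and Markov's inequalities, only elementary algebra and calculus are used.

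## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with regression function $f(x)=E(Y\mid X=x)$. In a statistical inverse problem the object to be estimated is $T(f)$, where $T$ is a known and typically unbounded linear operator. Koo (1993) determined the best possible rate for a class of such problems that includes the following three. In each, $\psi_j(x)=e^{2\pi ijx}$ on $[0,1]$, and $T$ multiplies the $j$th Fourier coefficient by a number $\rho_j$.

EXAMPLE 1 (Differentiation). For a constant-coefficient differential operator of order $q$, $\rho_j=\sum_{k\le q}c_k(2\pi ij)^k$ with $c_q\ne0$.

EXAMPLE 2 (Fractional differentiation). Here $\rho_j=(2\pi ij)^q$ with $0<q<1$.

EXAMPLE 3 (Deconvolution). To undo periodic convolution with a filter $w$, take $\rho_j=1/\langle w,\psi_j\rangle$. It is assumed that $|\rho_j|\asymp(1+|j|)^q$.

Our purpose is to simplify the proof of Koo's theorem. Its lower bound says that a large error occurs with probability arbitrarily near one, which is more than a bound on the expected loss. Koo obtains this from a specially constructed family of functions, a packing argument, Hoeffding's inequality and Fano's lemma. The continuum Fano inequality of Duchi and Wainwright (2013) can replace the packing by a comparison of mutual information with a volume ratio.

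We use neither form of Fano's lemma. We treat the coefficients separately, as in Assouad (1983), but give each of them $L$ equally spaced values instead of two, a device used for a real parameter by Stone (1980). Each coefficient is then guessed correctly with probability $O(1/L)$, and Markov's inequality completes the argument. Since that inequality allows weights, there is also no need to locate frequencies at which $|\rho_j|$ is large.

The difficulty in the upper bound is that the design distribution is unknown and $f$ may be unbounded when $p\le d/2$. Koo controls the random Gram matrix through its high moments, and Belloni, Chernozhukov, Chetverikov and Kato (2015) use matrix concentration. The simplest alternative we know that allows unbounded $f$ is the stochastic gradient analysis of Chen and Klusowski (2024) for additive models. It derives and solves a recursive inequality, with step sizes chosen from a lower bound on the design density.

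We keep Koo's scheme of smoothing and then inverting, but add a small ridge penalty in the smoothing step. The leave-one-out identity of Craven and Wahba (1979) then bounds the risk by four times a fixed design risk bound. No eigenvalue estimate for the Gram matrix, recursion or knowledge of the design is needed.

The combination of leave-one-out identities with exchangeability is well established; see Forster and Warmuth (2002), Zhang (2003) and Vaškevičius and Zhivotovskiy (2020). Lemma 3.2 below is a variant of their bounds. Its closest relatives are the ridge bound of Mourtada and Rosasco (2022), which assumes that the linear model is correct, and the series bound of Yang, Kuchibhotla and Tchetgen Tchetgen (2023), which assumes that $E(Y^2\mid X)$ is bounded. Neither assumption is available here. We therefore keep the noise separate from the approximation error and accept a constant factor.

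Section 2 states the theorem and Section 3 proves it, with two short lemmas proved in the Appendix. The Appendix closes with a complement, not needed for the theorem, that recovers the optimality of Koo's unpenalized estimator.

## 2. Main result

Let $F$ and $G$ be inner product spaces of functions on subsets of $\mathbb R^d$, with orthonormal bases $\{\psi_j\}$ and $\{\varphi_j\}$ indexed by $\mathbb Z^d$. Write $f_j=\langle f,\psi_j\rangle_F$ and let $|\cdot|$ be the Euclidean norm. For fixed $p>0$ and $C_1>0$, put

$$
\mathcal F=\Big\{f\in F:\ \sum_j(1+|j|^{2p})|f_j|^2\le C_1\Big\}.
$$

Scalars may be real or complex. When a complex basis is used with a real response, it is understood that $\psi_{-j}=\overline{\psi_j}$, as in the examples, and that $\mathcal F$ is restricted to its real-valued members.

The operator is

$$
T(f)=\sum_j\rho_jf_j\varphi_j,\qquad \rho_j=\sum_\alpha c_\alpha j^\alpha .
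$$

The last sum runs over finitely many $d$-tuples $\alpha$ of nonnegative reals with $[\alpha]=\alpha_1+\dots+\alpha_d\le p$. The order of $T$ is $q=\max\{[\alpha]:c_\alpha\neq0\}$. Powers of positive numbers are taken positive, and any branch may be used for negative numbers.

Only two properties of the multipliers will be used:

$$
|\rho_j|\le C_0(1+|j|)^q,\qquad \liminf_{N\to\infty}N^{-2q-d}\sum_{j\in\{1,\dots,N\}^d}|\rho_j|^2>0. \tag{2.1}
$$

The first is clear. For the second, put $Q(x)=\sum_{[\alpha]=q}c_\alpha x^\alpha$. Then $N^{-q}\rho_j=Q(j/N)+o(1)$ uniformly on $\{1,\dots,N\}^d$, so the normalized sum tends to $\int_{[0,1]^d}|Q|^2$. This integral is positive because distinct monomials are linearly independent. The multipliers of Examples 1–3 also satisfy (2.1).

The law of $X$ does not depend on $f$. Given $X=x$, the response has a law $P_{x,f(x)}$ with mean $f(x)$. Let $P_f$ be the law of the sample and $K$ the Kullback–Leibler information. Following Stone (1982) and Koo (1993), we call $\{b_n\}$ a *lower rate of convergence* if

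$$
\lim_{c\to0}\liminf_{n}\inf_{\hat T_n}\sup_{f\in\mathcal F}P_f\big(\|\hat T_n-T(f)\|_G>cb_n\big)=1, \tag{2.2}
$$

the infimum being over all estimators. We call it *achievable* if some sequence of estimators satisfies

$$
\lim_{c\to\infty}\limsup_{n}\sup_{f\in\mathcal F}P_f\big(\|\hat T_n-T(f)\|_G>cb_n\big)=0. \tag{2.3}
$$

A rate with both properties is *optimal*. The conditions are Koo's, and all constants in them are positive and finite.

CONDITION 1. $K(P_{x,f(x)},P_{x,g(x)})\le C_2|f(x)-g(x)|^2$ for all $x$ and all $f,g\in\mathcal F$.

CONDITION 2. $\operatorname{Var}(Y\mid X=x)\le\sigma^2$ for all $x$ and all $f\in\mathcal F$.

CONDITION 3. $C_3\|g\|_F^2\le E|g(X)|^2\le C_4\|g\|_F^2$ for all $g\in F$.

CONDITION 4. $|\psi_j(x)|\le C_5$ for all $x$ and $j$.

The lower bound uses Conditions 1 and 3, and the upper bound uses Conditions 2–4.

**THEOREM** (Koo, 1993). *Under Conditions 1–4, the optimal rate of convergence for $T(f)$ is $b_n=n^{-(p-q)/(2p+d)}$.*

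The proof applies to any multipliers satisfying (2.1) with $0\le q\le p$. Since Condition 4 is automatic for the Fourier basis, it also gives the following.

**COROLLARY.** *In Examples 1–3 with $0\le q\le p$, Conditions 1–3 imply that the optimal rate is $n^{-(p-q)/(2p+1)}$.*

## 3. Proof

Throughout, $N=\lceil n^{1/(2p+d)}\rceil$, so that $n\le N^{2p+d}\le2^{2p+d}n$ and $N^{q-p}\asymp b_n$.

LOWER RATES OF CONVERGENCE. Fix an integer $L$, and put $A=\{1,\dots,N\}^d$ and $a=L^{-2}N^{-p-d/2}$. For $\theta\in\{1,\dots,L\}^A$ define

$$
f^\theta=a\sum_{j\in A}\theta_j(\psi_j+\psi_{-j}).
$$

The terms $\psi_{-j}$ serve only to make $f^\theta$ real when this is required. The sum in the definition of $\mathcal F$ is at most

$$
2N^da^2L^2(1+d^pN^{2p})\le2(1+d^p)L^{-2}.
$$

Hence, once $L$ is large enough, every $f^\theta$ lies in $\mathcal F$ for every $n$. Let $P$ be the joint law under which $\theta$ is uniformly distributed and the sample is drawn from $P_{f^\theta}$.

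**LEMMA 3.1.** *Let $C_6=1+\sqrt{C_2C_4}$. For each $j\in A$, every estimator $\hat\theta_j$ satisfies $P(\hat\theta_j=\theta_j)\le C_6/L$.*

PROOF. See the Appendix.

Given an estimator $\hat T_n$, let $\hat\theta_j$ be the smallest $l\in\{1,\dots,L\}$ that minimizes $|\langle\hat T_n,\varphi_j\rangle_G-al\rho_j|$. If $\hat\theta_j\ne\theta_j$, the triangle inequality gives $|\langle\hat T_n-T(f^\theta),\varphi_j\rangle_G|\ge a|\rho_j|/2$. Therefore

$$
\|\hat T_n-T(f^\theta)\|_G^2\ge\frac{a^2}{4}(W-Z),\qquad
W=\sum_{j\in A}|\rho_j|^2,\quad Z=\sum_{j\in A}|\rho_j|^2\,1\{\hat\theta_j=\theta_j\}.
$$

By (2.1), there are $\kappa>0$ and $n_0$, both independent of $L$ and $\hat T_n$, such that $a^2W/8\ge\kappa^2L^{-4}b_n^2$ for $n\ge n_0$. By Lemma 3.1, $EZ\le C_6W/L$, so Markov's inequality gives $P(Z\ge W/2)\le2C_6/L$. A supremum is at least an average, and so

$$
\sup_{f\in\mathcal F}P_f\big(\|\hat T_n-T(f)\|_G>cb_n\big)\ge1-\frac{2C_6}{L}
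\qquad\text{for } n\ge n_0 \text{ and } c\le\kappa L^{-2}.
$$

Since $L$ may be arbitrarily large, (2.2) follows.

ACHIEVABILITY. Let $\psi(x)$ be the row vector $(\psi_j(x))_{|j|\le N}$, and let $J\le(3N)^d$ be its number of entries. Put $\lambda=2C_5^2J$, so that $|\psi(x)|^2\le\lambda/2$. Let $\hat\beta$ minimize

$$
\sum_{i=1}^n|Y_i-\psi(X_i)\beta|^2+\lambda|\beta|^2,
$$

and define $\hat f=\psi\hat\beta$ and $\hat T_n=T(\hat f)$.

**LEMMA 3.2.** *Assume Condition 4, and suppose that $E(Y\mid X)=f(X)$ is square integrable and $\operatorname{Var}(Y\mid X)\le\sigma^2$. Let $X_0$ be a copy of $X$ independent of the sample. Then, for every fixed vector $\beta$,*

$$
E|\hat f(X_0)-f(X_0)|^2\le4E|f(X)-\psi(X)\beta|^2+\frac{4(\lambda|\beta|^2+\sigma^2J)}{n+1}.
$$

PROOF. See the Appendix.

For $f\in\mathcal F$ take $\beta=(f_j)_{|j|\le N}$. Then $|\beta|^2\le C_1$ and $\|f-\psi\beta\|_F^2\le C_1N^{-2p}$. Applying Condition 3 on both sides of Lemma 3.2, conditionally on the sample on the left, we obtain

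$$
C_3E\|\hat f-f\|_F^2\le4C_1C_4N^{-2p}+4(2C_1C_5^2+\sigma^2)J/n=O(N^{-2p}), \tag{3.1}
$$

uniformly over $\mathcal F$. By (2.1) and $q\le p$, we have $|\rho_j|\le C_0(2N)^q$ for $|j|\le N$, and $|\rho_j|\le C_0(2N)^q(|j|/N)^p$ for $|j|>N$. Since $\hat f$ has no coefficients with $|j|>N$,

$$
\|T(\hat f)-T(f)\|_G^2\le C_0^2(2N)^{2q}\big(\|\hat f-f\|_F^2+C_1N^{-2p}\big). \tag{3.2}
$$

Thus $\sup_{\mathcal F}E\|\hat T_n-T(f)\|_G^2=O(b_n^2)$, and Markov's inequality gives (2.3). $\square$

## APPENDIX

PROOF OF LEMMA 3.1. Fix the coordinates of $\theta$ other than $\theta_j$, and let $P_l$ be the law of the sample when $\theta_j=l$. Any two of the corresponding regression functions are at squared $F$-distance at most $2a^2L^2$. Conditions 1 and 3, with additivity of $K$ over independent observations, give

$$
K(P_l,P_1)\le2nC_2C_4a^2L^2\le2C_2C_4L^{-2}.
$$

Pinsker's inequality states that $|P_l(B)-P_1(B)|\le\{K(P_l,P_1)/2\}^{1/2}$ for every event $B$ [Tsybakov (2009), Lemma 2.5]. Consequently,

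$$
\frac1L\sum_{l=1}^LP_l(\hat\theta_j=l)\le\frac1L\sum_{l=1}^LP_1(\hat\theta_j=l)+\frac{\sqrt{C_2C_4}}{L}\le\frac{C_6}{L}.
$$

Now average over the other coordinates. $\square$

PROOF OF LEMMA 3.2. Let $\Psi$ be the matrix with rows $\psi(X_0),\dots,\psi(X_n)$. For any vector $y=(y_0,\dots,y_n)$, the unique minimizer of $|y-\Psi\beta|^2+\lambda|\beta|^2$ has fitted values $Sy$, where

$$
S=\Psi(\Psi^*\Psi+\lambda I)^{-1}\Psi^*.
$$

This matrix is Hermitian, has rank at most $J$ and has its eigenvalues in $[0,1]$. Hence $\sum_{i,k}|S_{ik}|^2\le J$. Also $0\le S_{00}\le|\psi(X_0)|^2/\lambda\le1/2$.

Take $y=(\hat f(X_0),Y_1,\dots,Y_n)$. The minimizer is then $\hat\beta$, because the added square vanishes there. Thus $\hat f(X_0)=(Sy)_0$. With $u=(f(X_i))_{i=0}^n$ and $\varepsilon_i=Y_i-f(X_i)$, this reads

$$
(1-S_{00})\{\hat f(X_0)-f(X_0)\}=(Su-u)_0+\sum_{i=1}^nS_{0i}\varepsilon_i.
$$

Given $X_0,\dots,X_n$, the $\varepsilon_i$ are independent and centered, with variances at most $\sigma^2$. Therefore

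$$
\frac14E|\hat f(X_0)-f(X_0)|^2\le E\Big[|(Su-u)_0|^2+\sigma^2\sum_{i=0}^n|S_{0i}|^2\Big]\le\frac{E|Su-u|^2+\sigma^2J}{n+1}.
$$

In the last step, exchangeability of $X_0,\dots,X_n$ allows row $0$ to be replaced by the average over all rows. Finally, the minimizing property with $y=u$ gives $|Su-u|^2\le|u-\Psi\beta|^2+\lambda|\beta|^2$ for every $\beta$. Taking expectations proves the lemma. $\square$

COMPLEMENT: THE UNPENALIZED ESTIMATOR. The proof of the theorem is now complete. Koo's estimator is $T(\psi\tilde\beta)$, where $\tilde\beta$ is a least squares solution without penalty. We show that it too satisfies (2.3) under Conditions 2–4. The argument borrows the randomized Kaczmarz contraction of Strohmer and Vershynin (2009) and an inequality of the kind used by Cesa-Bianchi, Long and Warmuth (1996).

Put $z_i=\lambda^{-1/2}\psi(X_i)^*$, $H=\sum_{i=1}^nz_iz_i^*$ and $M=(I-z_nz_n^*)\cdots(I-z_1z_1^*)$. For a vector $v$, let $v_0=v$ and $v_i=(I-z_iz_i^*)v_{i-1}$. Expanding the square and using $|z_i|\le1$ gives, for every $w$,

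$$
|v_i-w|^2\le|v_{i-1}-w|^2-|z_i^*(v_{i-1}-w)|^2+|z_i^*w|^2.
$$

With $w=0$, Condition 3 yields $E|Mv|^2\le e^{-nC_3/\lambda}|v|^2$ for each fixed $v$. Summing over an orthonormal basis bounds the operator norm:

$$
E\|M\|^2\le Je^{-nC_3/\lambda}\to0,
$$

since $n/\lambda\asymp N^{2p}$. With $w=v$, the same inequality yields $|Mv-v|^2\le v^*Hv$ for all $v$. Hence $H\succeq I/4$ on the event $\{\|M\|\le1/2\}$, whose probability tends to one and does not depend on $f$.

Let $\beta=(f_j)_{|j|\le N}$, and let $\hat\gamma$ be the penalized coefficient vector for the responses $Y_i-\psi(X_i)\beta$. Their regression function $f-\psi\beta$ lies in $\mathcal F$ and has no coefficients with $|j|\le N$. The bound (3.1) rests only on Lemma 3.2 and Condition 3, so it applies to these responses and gives $E|\hat\gamma|^2=O(N^{-2p})$.

On the event above, the two sets of normal equations give $\tilde\beta-\beta=(I+H^{-1})\hat\gamma$, and hence $|\tilde\beta-\beta|\le5|\hat\gamma|$. Thus $\|\psi\tilde\beta-f\|_F=O_P(N^{-p})$ uniformly over $\mathcal F$. Inequality (3.2) holds with $\psi\tilde\beta$ in place of $\hat f$, and (2.3) follows. $\square$
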